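# Tight Bounds for Distribution-Free Junta Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing whether a Boolean function on $n$ variables is a $k$-junta when distance is measured under an unknown distribution. For adaptive algorithms with two-sided error, we show that the optimal total number of samples and queries is
$$\Theta\left(k\log k+\frac{k}{\epsilon\log\log(1/\epsilon)}\right)$$
when $k$ is large, $2^{-k/1000}\le\epsilon\le 1/16$, and $n$ is at least a suitable constant times $k^2$. The upper bound holds for every $n$. This improves both the $O((k/\epsilon)\log(k/\epsilon))$ upper bound of Bshouty (CCC 2019) and the $\Omega(k\log k)$ lower bound of Sağlam (FOCS 2018).

We also show that distribution-free junta testing is asymptotically harder than junta testing under the uniform distribution, even for adaptive algorithms. At $\epsilon=k^{-3}$, the two query complexities differ by a factor of $\Omega(\log k/\log\log k)$.

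## 1 Introduction

A $k$-*junta* is a function $f:\{0,1\}^n\to\{0,1\}$ with at most $k$ relevant variables. Junta testing asks whether a few features suffice to explain a function. In learning applications the explanation has to be accurate on the data, whose distribution is unknown and is seldom uniform. The distribution-free model of property testing [12, 13] captures this requirement.

Let $\mathcal D$ be a distribution on $\{0,1\}^n$. The function $f$ is $\epsilon$-*far* from $k$-juntas under $\mathcal D$ if $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\epsilon$ for every $k$-junta $g$. A *distribution-free $\epsilon$-tester* may query $f$ and draw samples from $\mathcal D$. For every $\mathcal D$, it must

1. accept with probability at least $2/3$ if $f$ is a $k$-junta, and
2. reject with probability at least $2/3$ if $f$ is $\epsilon$-far from $k$-juntas under $\mathcal D$.

As usual, each sample counts as a query. Testers may be adaptive. We address two questions. How many queries are needed, as a function of $k$ and $\epsilon$? And does an unknown distribution cost more than the uniform one?

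**Background.** Under the uniform distribution, Fischer, Kindler, Ron, Safra, and Samorodnitsky [11] gave the first $k$-junta testers whose cost does not depend on $n$. Blais [3] reduced the non-adaptive cost to $\tilde O(k^{3/2})/\epsilon$, proved the first lower bound that grows with $1/\epsilon$, and asked for the exact query complexity. Chen, Servedio, Tan, Waingarten, and Xie [8] showed that his non-adaptive algorithm is optimal up to logarithmic factors. For adaptive algorithms, Blais [4] obtained $O(k\log k+k/\epsilon)$ queries, and Sağlam [16] raised the $\Omega(k)$ lower bound of Chockler and Gutfreund [9] to $\Omega(k\log k)$.

In the distribution-free model, the methods of Halevy and Kushilevitz [13] give a tester with $O(2^k/\epsilon)$ queries. Liu, Chen, Servedio, Sheng, and Xie [14] proved that non-adaptive testers need $2^{\Omega(k)}$ queries, while $\tilde O(k^2)/\epsilon$ adaptive queries suffice. Bshouty [7] improved the adaptive bound to $O((k/\epsilon)\log(k/\epsilon))$. To our knowledge, the published lower bounds for adaptive testers are all inherited from the uniform distribution, so they cannot separate the two models.

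**Our results and techniques.** Our first result is a new tester.

**Theorem 1.1.** *For every $n$ and $2^{-k}\le\epsilon\le1/16$, there is an adaptive distribution-free $\epsilon$-tester for $k$-juntas, with two-sided error, that makes $O\big(k\log k+\frac{k}{\epsilon\log\log(1/\epsilon)}\big)$ queries.*

For small $\epsilon$ this is $o(k/\epsilon)$, so the tester cannot spend $1/\epsilon$ samples on each relevant variable. It finds a set $J$ of relevant variables and then tests the number of remaining ones statistically, using the union size test of Bao, Gao, and Yao [1]. The main task is to supply that test with informative samples.

Suppose that, once the variables in $J$ are fixed, $f$ is very close to a $t$-junta $g$ under the *uniform* distribution. The distribution $\mathcal D$ may still be concentrated on the points where $f\ne g$. Two queries notice such a point with probability only about $2^{-t}$. Once it is noticed, however, it yields $u$ new relevant variables at a cost of $2^{O(u)}$ queries, up to logarithmic factors. For $u=t2^t$ the yield makes up for the low detection probability, and the cost is affordable for $t=\Theta(\log\log(1/\epsilon))$.

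Our second result shows that this double logarithm is inherent.

**Theorem 1.2.** *Let $k$ be sufficiently large, $n\ge101k$, and $2^{-k/1000}\le\epsilon\le1/16$. Every distribution-free $\epsilon$-tester for $k$-juntas makes $\Omega\big(\frac{k}{\epsilon\log\log(1/\epsilon)}\big)$ queries.*

The hard functions surround sample points with nested regions on which the value alternates. Each region is defined by more variables than the previous one, but its boundary is exponentially harder to detect. We show that a query then reveals only $O(\epsilon\log\log(1/\epsilon))$ bits about the relevant variables, while $\Omega(k)$ bits are needed.

Sağlam's $\Omega(k\log k)$ bound [16] holds under the uniform distribution for $n\ge C_0k^2$, where $C_0$ is an absolute constant. Combining it with the two theorems gives a tight result.

**Corollary 1.3.** *For sufficiently large $k$, $n\ge C_0k^2$, and $2^{-k/1000}\le\epsilon\le1/16$, the query complexity of distribution-free $\epsilon$-testing of $k$-juntas is $\Theta\big(k\log k+\frac{k}{\epsilon\log\log(1/\epsilon)}\big)$.*

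Finally, a short random walk argument shows that Theorem 1.2 fails under the uniform distribution.

**Theorem 1.4.** *For sufficiently large $k$, $n\ge101k$, and $2^{-k/1000}\le\epsilon\le k^{-3}$, the ratio between the distribution-free and the uniform-distribution query complexities of $\epsilon$-testing $k$-juntas is $\Omega\big(\frac{\log k}{\log\log(1/\epsilon)}\big)$.*

**Organization.** Section 2 collects notation and the results we use. Section 3 presents the tester, and Section 4 proves the lower bound. Section 5 separates the two models. Section 6 lists open problems.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, use $\oplus$ for coordinatewise addition modulo 2, and take $\log$ in base 2. The set of relevant variables of $g$ is $\mathrm{Rel}(g)$. A *literal* is a function $x_i$ or its negation. Two functions are $\tau$-*close* if they differ on at most a $\tau$ fraction of their domain; this term always refers to the uniform distribution. A pair $(x,y)$ is *distinguishing* if $f(x)\ne f(y)$.

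**Juntas and literals.** A nonzero multilinear polynomial of degree at most $u$ over $\mathbb F_2$ is nonzero on at least a $2^{-u}$ fraction of inputs. This gives the first of the following facts.

**Fact 2.1.** *Two distinct $u$-juntas differ on at least a $2^{-u}$ fraction of inputs.*

**Fact 2.2 ([2]; see [15, §7.1]).** *There is a test with $O(\log(1/\delta))$ queries that always accepts the functions $x_i$, and rejects with probability at least $1-\delta$ every function that is not $1/10$-close to one of them.*

**The Union Test.** The following result extends work on support size estimation [17, 19] and testing [10]. Wang [18] independently obtained the case in which the samples are singletons.

**Theorem 2.3 (Bao, Gao, and Yao [1, Thms. 1.5 and 3.2]).** *Let $k\ge2$ and $0<\delta<1/32$, and let $S$ be a random subset of a known finite set of size at least $2k$. There is an algorithm,* UnionTest, *that takes $O(k/(\delta\log k))$ independent samples of $S$ and, with probability at least $0.99$,*

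- *accepts if $\Pr[S\subseteq K]=1$ for some $K$ with $|K|\le k$;*
- *rejects if $\Pr[S\not\subseteq K]\ge\delta$ for every $K$ with $|K|\le k$.*

The success probability in [1] is $2/3$, and repetition raises it to $0.99$.

**Information.** Mutual information is measured in nats. We use two standard consequences of the non-negativity of relative entropy and the data processing inequality.

**Fact 2.4.** *Let $W$ and $\Pi$ be discrete random variables, and let $P(\cdot\mid W)$ be the conditional law of $\Pi$.*

*(i) For every non-negative $Q$ of total mass at most $1$, we have $I(W;\Pi)\le\mathbf E\ln\frac{P(\Pi\mid W)}{Q(\Pi)}$.*

*(ii) If $\Pr_W[(W,\pi)\in\mathcal B]\le\beta<1$ for every fixed $\pi$, then $\Pr[(W,\Pi)\in\mathcal B]\le\frac{I(W;\Pi)+\ln2}{\ln(1/\beta)}$.*

## 3 The Algorithm for Testing Juntas

Section 3.1 explains how the tester manipulates variables at a cost independent of $n$. Section 3.2 presents its main component, a procedure that samples small sets of variables. Section 3.3 assembles the tester.

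We may assume $n>k$. Throughout this section, let
$$t=\left\lfloor\tfrac12\log\log\tfrac1\epsilon\right\rfloor,\quad u=t2^t,\quad\tau=2^{-u-2},\quad m=\left\lceil\tfrac8\tau\ln\tfrac{1000}\epsilon\right\rceil,\quad s=100k^2.$$
The assumption $2^{-k}\le\epsilon\le1/16$ gives
$$1\le t<u\le4^t\le\log(1/\epsilon)\le k.\tag{1}$$
Since $u=o(\log(1/\epsilon))$ as $\epsilon\to0$, we also have $um=O(\epsilon^{-1/2})$.

### 3.1 Working with Variables Implicitly

Identifying a variable by name costs about $\log n$ queries. Following Liu et al. [14] and Bshouty [7], we instead represent a variable by a restriction of $f$ that is close to a literal.

Fix a partition of $[n]$ into $s$ blocks. We call $f$ *separated* if it is a $k$-junta and no block contains two of its relevant variables. For a block $B$ and a point $z$, let $\phi_{B,z}:\{0,1\}^B\to\{0,1\}$ be the restriction of $f$ that fixes the variables outside $B$ according to $z$. The pair $(B,z)$ is a *handle* for the variable $i\in B$ if $\phi_{B,z}$ is $1/10$-close to $x_i$ or to its negation. A pair is a handle for at most one variable.

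**Lemma 3.1.** *There is a procedure* Read *that takes $(B,z)$ and strings $y^1,\dots,y^p\in\{0,1\}^n$, makes $O(p+\log k)$ queries, and either aborts or returns $p$ bits. It has the following properties.*

*(i) If $\phi_{B,z}$ is a literal on the variable $i$, it always returns $y^1_i,\dots,y^p_i$.*

*(ii) For every $f$, except with probability $1/(10^5k)$, either it aborts, or $(B,z)$ is a handle for some $i$ and it returns $y^1_i,\dots,y^p_i$.*

*Proof.* Write $\phi=\phi_{B,z}$. Apply the test of Fact 2.2 to $\phi\oplus\phi(0)$ with $\delta=1/(10^5k)$, and abort if it rejects. Set $b_j=\phi(y^j_B)\oplus\phi(0)$. Then repeat the following check $O(\log k)$ times: choose $A\subseteq[p]$ and $w\in\{0,1\}^B$ uniformly, and abort unless
$$\phi(w)\oplus\phi\Big(w\oplus\bigoplus_{j\in A}y^j_B\Big)=\bigoplus_{j\in A}b_j.$$
If all checks pass, return $b_1,\dots,b_p$. Property (i) is immediate.

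If $(B,z)$ is not a handle, the first test aborts with the required probability. Suppose it is a handle for $i$ and some $b_j$ is wrong. With probability $1/2$ over $A$, the right side differs from $\bigoplus_{j\in A}y^j_i$. For every $A$, the left side equals that sum with probability at least $4/5$, by the usual self-correction argument [6]. So each check aborts with probability at least $2/5$, which gives (ii). $\square$

The *exact* version of Read aborts if its input is not a handle and otherwise returns the correct bits. We analyze the exact version until the proof of Theorem 1.1, where we account for the difference.

The tester cannot afford to read all its variables on each new random string. It therefore reuses a small *pool* of strings in $\{0,1\}^n$, divided into batches:

- batch $0$ has $m$ strings;
- each of the batches $1,\dots,u-1$ has $2m$ strings;
- a final batch has $\lceil2\log(101k)\rceil+7$ strings.

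The values of a variable on the final batch form its *fingerprint*. That batch has no other use.

The procedure $\mathrm{Find}(x,y)$ takes a distinguishing pair and performs a binary search over the blocks in a fixed order, as in [4]. This gives two hybrids $z,z'$ of $x$ and $y$ that differ only in one block $B$ and satisfy $f(z)\ne f(z')$. The procedure runs Read on $(B,z)$ and the whole pool, and returns the variable with this handle. It makes $O(um+\log k)$ queries.

Let $I$ be a set of variables that lie in distinct blocks and have been read, and let $y$ be a string of the pool. The random string $\mathrm{mask}(I,y)$ is obtained from $y$ by complementing whole blocks. A block containing some $i\in I$ is complemented if and only if $y_i=1$. Every other block is complemented according to a fresh random bit. Inspecting each block gives the following.

**Fact 3.2.** *(i) If $y$ is uniformly random, then $\mathrm{mask}(I,y)$ is uniform on $V_I=\{v\in\{0,1\}^n:v_I=0\}$.*

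*(ii) If $f$ is separated and $I\subseteq\mathrm{Rel}(f)$, then for every $y$ the string $\mathrm{mask}(I,y)$ is zero on $I$ and uniform on $\mathrm{Rel}(f)\setminus I$.*

### 3.2 The Sampler

The procedure Sample in Fig. 1 takes a set $J$ of variables that lie in distinct blocks and have been read. It returns a set $R$ of at most $u$ further variables, using $O(1+|R|(um+\log k))$ queries.

> **Sample**$(J)$
>
> 1. Draw $x\sim\mathcal D$ and a random string $y$ of batch $0$. Let $x'=x\oplus\mathrm{mask}(J,y)$. If $f(x)=f(x')$, return $\emptyset$.
> 2. Set $R\leftarrow\{\mathrm{Find}(x,x')\}$.
> 3. While $|R|<u$:
>    - 3.1. Let $y^1,\dots,y^{2m}$ be batch number $|R|$. For $j\in[m]$, set $v^j=\mathrm{mask}(J\cup R,y^j)$ and $w^j=\mathrm{mask}(J,y^{m+j})$.
>    - 3.2. Query the pairs $(x,\ x\oplus v^j)$ and $(x\oplus w^j,\ x\oplus w^j\oplus v^j)$ for $j\in[m]$.
>    - 3.3. If no pair is distinguishing, return $R$. Otherwise apply Find to the first distinguishing pair and add the result to $R$.
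> 4. Return $R$.
>
> Abort if Read aborts, or if Find reaches a block that already contains a member of $J\cup R$.

**Fig. 1.** The sampler.

**Proposition 3.3 (Completeness).** *If $f$ is separated and $J\subseteq\mathrm{Rel}(f)$, then $\mathrm{Sample}(J)$ never aborts and returns a subset of $\mathrm{Rel}(f)\setminus J$. The distribution of this subset does not depend on the pool.*

*Proof.* Each pair given to Find agrees on $J\cup R$. The block that Find reaches contains a relevant variable on which the pair disagrees, and contains no other relevant variable. So the block is new and the restriction is a literal.

By Fact 3.2(ii), the relevant coordinates of the queried pairs have the same distribution for every pool. These coordinates determine the output. $\square$

For soundness, fix an arbitrary $f$ and $J$. Let $f_x$ be the restriction of $f$ to the subcube $x\oplus V_J$, and let $\mathrm{maj}(x)$ be its majority value, with ties broken toward $0$. Call $x$ *simple* if $f_x$ is $\tau$-close to a $t$-junta $g_x$ on the variables outside $J$. This junta is unique by Fact 2.1. All these notions depend only on $x_J$.

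Call a set $R\subseteq[n]\setminus J$ *stable for $x$* if, for independent uniform $v\in V_{J\cup R}$ and $w\in V_J$,
$$\Pr[f(x)\ne f(x\oplus v)]\le\tau\quad\text{and}\quad\Pr[f(x\oplus w)\ne f(x\oplus w\oplus v)]\le\tau.$$

**Lemma 3.4.** *Let $R$ be stable for $x$, with $|R|<u$.*

*(i) If $x$ is not simple, then $|R|>t$.*

*(ii) If $x$ is simple, then $\mathrm{Rel}(g_x)\subseteq R$ and $g_x(x)=f(x)$.*

*Proof.* The second stability condition says that resampling the variables outside $R$ changes $f_x$ with probability at most $\tau$. Fixing the best outcome of the resampling gives a function $g'$ that depends only on $R$ and is $\tau$-close to $f_x$. This proves (i).

If $x$ is simple, then $g_x$ and $g'$ are $u$-juntas at distance at most $2\tau<2^{-u}$. They are therefore equal, and $\mathrm{Rel}(g_x)\subseteq R$.

It follows that $g_x$ is constant on $x\oplus V_{J\cup R}$. By the first stability condition, $f$ equals $f(x)$ on at least a $1-\tau$ fraction of this subcube. If $g_x(x)\ne f(x)$, the distance between $f_x$ and $g_x$ would be at least $(1-\tau)2^{-u}>\tau$, a contradiction. $\square$

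The tester will reject whenever Sample aborts. For the analysis only, we regard an aborted call as returning a fixed set of $u$ variables.

**Proposition 3.5 (Soundness).** *Let $f$ be $\epsilon$-far from $k$-juntas under $\mathcal D$. Fix the partition and $J$, and choose the pool uniformly at random. With probability at least $0.99$ over the pool, the output $R$ of $\mathrm{Sample}(J)$ satisfies at least one of the following:*

*(i) $\mathbf E|R|\ge\epsilon t/96$;*

*(ii) $\Pr[J\cup R\not\subseteq K]\ge\epsilon/32$ for every $K\subseteq[n]$ with $|K|\le k$.*

*Proof.* Let $p(x)=\Pr_{w\in V_J}[f(x)\ne f(x\oplus w)]$. Say that a call *succeeds* if it gets past Step 1 and returns a set that has size $u$ or is stable for $x$. Call $x$ *good* for a pool if either $p(x)<2^{-t-1}$, or a call that draws $x$ succeeds with probability at least $p(x)/4$.

We first show that most points are good. Fix $x$ with $p(x)\ge2^{-t-1}\ge\tau$. By Fact 3.2(i), the probability of getting past Step 1, viewed as a function of batch $0$, is an average of $m$ independent $[0,1]$-valued random variables with mean $p(x)$. By Chernoff's bound, it is below $p(x)/2$ with probability at most $e^{-m\tau/8}\le\epsilon/1000$.

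Each iteration of Step 3 uses a batch that is independent of the current set $R$. So, over the pool and the coins together, Step 3.3 returns an unstable set with probability at most $ue^{-m\tau}$. By Markov's inequality and (1), the fraction of pools for which this probability exceeds $2^{-t-3}$ is at most
$$2^{t+3}u(\epsilon/1000)^8\le\epsilon/1000.$$
Since $p(x)/2-2^{-t-3}\ge p(x)/4$, the point $x$ is good except with probability $\epsilon/500$. By Markov's inequality again, with probability at least $0.99$ the set $G$ of good points has $\mathcal D(G)\ge1-\epsilon/2$. Fix such a pool and let $\mu=\mathbf E|R|$.

Let $|K|\le k$. We may assume $K\supseteq J$, since otherwise the inequality in (ii) is trivial. Define $h(x)=g_x(x)$ if $x$ is simple and $\mathrm{Rel}(g_x)\subseteq K$, and define $h(x)=\mathrm{maj}(x)$ otherwise. The function $h$ depends only on $K$. Every point where $f\ne h$ belongs to one of the sets
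$$\begin{aligned}
X_1&=\{x:\ x\text{ is not simple},\ f(x)\ne\mathrm{maj}(x)\},\\
X_2&=\{x:\ x\text{ is simple},\ f(x)\ne g_x(x)\},\\
X_3&=\{x:\ x\text{ is simple},\ \mathrm{Rel}(g_x)\not\subseteq K,\ f(x)\ne\mathrm{maj}(x)\}.
\end{aligned}$$
We bound their masses using Lemma 3.4.

- On $X_1$ we have $p(x)\ge1/2$, and a successful call returns more than $t$ variables. Hence $\mu\ge t\,\mathcal D(X_1\cap G)/8$.
- On $X_2$, the $t$-junta $g_x$ takes the value $g_x(x)$ on at least a $2^{-t}$ fraction of its domain, so $p(x)\ge2^{-t}-\tau\ge2^{-t-1}$. A successful call returns $u$ variables. Hence $\mu\ge u2^{-t-3}\mathcal D(X_2\cap G)=t\,\mathcal D(X_2\cap G)/8$.
- On $X_3$ we have $p(x)\ge1/2$, and a successful call has $|R|=u$ or $R\not\subseteq K$. Hence $\mu/u+\Pr[R\not\subseteq K]\ge\mathcal D(X_3\cap G)/8$.

Adding the three bounds gives
$$\epsilon\le\Pr_{x\sim\mathcal D}[f(x)\ne h(x)]\le\frac\epsilon2+\frac{24\mu}t+8\Pr[R\not\subseteq K].$$
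If (i) fails, this implies (ii). $\square$

### 3.3 The Junta Test

The tester is shown in Fig. 2. It first collects variables so that, if $f$ is a junta, further variables appear only rarely. It then checks for both outcomes of Proposition 3.5.

> **JuntaTest**$(f,\mathcal D,k,\epsilon)$
>
> *Additional parameter:* $M=\lceil Ck/(\epsilon t)\rceil$, for a sufficiently large constant $C$.
>
> 1. Assign each variable independently to one of $s$ blocks, uniformly at random.
> 2. Set $J\leftarrow\emptyset$ and let every string of the pool be zero. Choose $i\in\{0,\dots,M-1\}$ uniformly. Repeat $i$ times: set $J\leftarrow J\cup\mathrm{Sample}(J)$, and **reject** if $|J|>k$.
> 3. Replace the pool by a uniformly random one. Run Read on it for each variable of $J$.
> 4. Keeping $J$ fixed, draw $R_1,\dots,R_M$ from $\mathrm{Sample}(J)$. **Reject** as soon as their total size exceeds $100k$.
> 5. Run UnionTest on the sets $J\cup R_j$ with $\delta=\epsilon/32$, and return its answer.
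>
> **Reject** whenever a subroutine aborts.

**Fig. 2.** The distribution-free junta test.

In Step 5, variables are identified by their fingerprints, and distinct fingerprints receive distinct random labels from $[\max(n,2k)]$. At most $101k$ variables appear, and they are independent of the final batch. So their fingerprints are distinct with probability at least $0.99$. In that case the labeling amounts to a random permutation of the ground set, which preserves both hypotheses of Theorem 2.3. Since $t\le\log k$, the $M$ samples suffice for that theorem.

**Theorem 1.1.** *For every $n$ and $2^{-k}\le\epsilon\le1/16$, there is an adaptive distribution-free $\epsilon$-tester for $k$-juntas, with two-sided error, that makes $O\big(k\log k+\frac{k}{\epsilon\log\log(1/\epsilon)}\big)$ queries.*

*Proof.* Since $u\le k$, every execution calls Read at most $104k$ times. The number of queries is therefore
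$$O\big(M+k(um+\log k)\big)=O\Big(\frac k{\epsilon t}+\frac k{\sqrt\epsilon}+k\log k\Big),$$
which is within the stated bound.

Suppose $f$ is a $k$-junta. It is separated with probability at least $0.99$. In that case Read behaves exactly, nothing aborts, and every variable found is relevant.

Let $\mu(J)=\mathbf E|\mathrm{Sample}(J)|$, which does not depend on the pool by Proposition 3.3. Imagine running Step 2 for $M$ iterations, and let $J_i$ be the set after $i$ of them. Then
$$\sum_{i=0}^{M-1}\mathbf E\,\mu(J_i)=\mathbf E|J_M|\le k.$$
So the set $J$ used in Step 4 has $\mathbf E\,\mu(J)\le k/M$, and the expected total size in that step is at most $k$. By Markov's inequality, Step 4 rejects with probability at most $0.01$. All the sets $J\cup R_j$ lie in $\mathrm{Rel}(f)$, so Step 5 errs with probability at most $0.02$. Thus $f$ is accepted with probability at least $0.96$.

Now suppose $f$ is $\epsilon$-far from $k$-juntas under $\mathcal D$. By Lemma 3.1(ii), except with probability $0.01$, the execution either rejects or coincides with the execution that uses the exact Read. Consider the latter, and condition on any outcome of Steps 1 and 2 that does not reject. The new pool is independent of this outcome, so with probability at least $0.99$ one of the conclusions of Proposition 3.5 holds. Given the pool, the sets $R_j$ are independent and identically distributed. Our convention for aborted calls is harmless, because any such call causes rejection.

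Under conclusion (i), the sum $\sum_j|R_j|$ has mean $\Lambda\ge1000k$ when $C$ is large, and variance at most $u\Lambda$. By Chebyshev's inequality, it is at most $100k$ with probability at most $4u/\Lambda<0.01$. Under conclusion (ii), Step 5 accepts with probability at most $0.02$. Thus $f$ is rejected with probability at least $0.96$. $\square$

## 4 The Lower Bound

We define two distributions over instances $(f,\mathcal D)$ and apply Yao's principle [20]. As in [8], a group of address variables selects one of many independent subfunctions. As in the non-adaptive lower bound of [14], randomly labeled Hamming balls make the no-instances far from juntas. The new ingredient is a sequence of nested tests that hides these balls from adaptive algorithms.

Let $w=\lfloor k/2\rfloor$ and $N=200w$. An input is a pair $(a,z)$, with an *address* $a\in\{0,1\}^w$ and a string $z\in\{0,1\}^N$. This uses at most $101k$ variables. Any further variables are ignored by $f$ and set to zero by $\mathcal D$.

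Let $L=\lceil\ln(1/\epsilon)\rceil$ and $r=k$. Set $\lambda_1=\lceil\ln L\rceil$ and $\lambda_j=jL$ for $j\ge2$. For $j\in[r]$, let
$$u_j=800\cdot4^j\lambda_j,\qquad\delta_j=\frac{1-2^{-j}}{10}.$$

Choose a uniformly random set $W\subseteq[N]$ of size $w$. Then choose the following data, independently of each other and independently for each address $a$:

- a uniform *center* $c_a\in\{0,1\}^N$;
- for each $j<r$, a list $R_{a,j}$ of $u_j$ independent uniform elements of $W$;
- a *height* $h_a\in\{0,\dots,r\}$, with $\Pr[h_a=j]=\epsilon2^{-j}$ for $1\le j\le r-2$, with $\Pr[h_a=r-1]=\Pr[h_a=r]=2\epsilon$, and with the remaining probability on $0$.

We also let $R_{a,r}$ list each element of $W$ once, in increasing order. Note that $\Pr[h_a>0]\le5\epsilon<1/2$. An address is *tall* if $h_a\ge r-1$.

**Definition 4.1.** *A set $T\subseteq[N]$ passes test $j$ at address $a$ if at most a $\delta_j$ fraction of the entries of $R_{a,j}$ lie in $T$. Its depth, $\mathrm{depth}_a(T)$, is the largest $j\in\{0,\dots,r\}$ such that $T$ passes tests $1,\dots,j$.*

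For an input $(a,z)$, we write $T$ for the set of coordinates where $z$ differs from $c_a$. The yes-function is
$$f_{\rm yes}(a,z)=\min\{\mathrm{depth}_a(T),h_a\}\bmod2.$$
It depends only on $a$ and $z_W$, so it is a $k$-junta.

By the Gilbert–Varshamov bound, there is a binary linear code $\mathcal C$ of length $N-w$, dimension $2k$, and minimum distance at least $2(N-w)/5$. We place its codewords on the coordinates $[N]\setminus W$. For every tall address $a$ and nonzero codeword $\gamma$, choose $h_{a,\gamma}\in\{r-1,r\}$ independently and uniformly, and set $h_{a,0}=h_a$.

The function $f_{\rm no}$ equals $f_{\rm yes}$ at addresses that are not tall. At a tall address it is given by the same formula, with a different height. If the indicator vector of $T\setminus W$ is at distance less than $(N-w)/5$ from a codeword $\gamma$, the height is $h_{a,\gamma}$. If there is no such codeword, the height is $r$.

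In both cases, $\mathcal D$ is the uniform distribution on the points $(a,c_a\oplus\gamma)$ with $a\in\{0,1\}^w$ and $\gamma\in\mathcal C$.

**Lemma 4.2.** *With probability $1-o(1)$ as $k\to\infty$, the function $f_{\rm no}$ is $\epsilon$-far from $k$-juntas under $\mathcal D$.*

*Proof.* Each address is tall with probability $4\epsilon$, and $\epsilon2^w\to\infty$. So with probability $1-o(1)$, at least a $3\epsilon$ fraction of the addresses are tall. Condition on such a set of tall addresses, on $W$, and on the centers.

A support point $(a,c_a\oplus\gamma)$ has depth $r$. When $a$ is tall, its label is $h_{a,\gamma}\bmod2$. These labels are independent uniform bits, and there are at least $2^{2k}$ of them. By Hoeffding's bound, a fixed function errs on less than a third of them with probability at most $\exp(-2^{2k}/18)$. A union bound over the at most $(101k)^k2^{2^k}$ juntas completes the proof. $\square$

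The increasing thresholds make it unlikely that a set passes one test and fails the next.

**Lemma 4.3.** *Fix $W$, $T$, and $1\le d<r$. Over the choice of the lists at an address, the probability that $T$ passes test $d$ and fails test $d+1$ is at most $e^{-\lambda_d}$.*

*Proof.* Let $\alpha=|T\cap W|/w$ and $g=(\delta_{d+1}-\delta_d)/2=2^{-d}/40$. If $\alpha\ge\delta_d+g$, then by Hoeffding's bound test $d$ is passed with probability at most $e^{-2g^2u_d}=e^{-\lambda_d}$. Otherwise $\alpha<\delta_{d+1}-g$. In that case test $d+1$ is failed with probability at most $e^{-2g^2u_{d+1}}\le e^{-\lambda_d}$ if $d+1<r$, and is never failed if $d+1=r$. $\square$

Consider a deterministic algorithm that makes $q$ queries, counting samples. We first simplify the samples. Replacing $c_a$ by $c_a\oplus\gamma$ for a codeword $\gamma$, and reindexing the heights $h_{a,\cdot}$ in the no case, preserves both the instance and the law of the data describing it. So we may assume that the first sample with address $a$ is $(a,c_a)$. Two samples share an address with probability at most $q^2/2^w$. Up to this error, we may therefore assume in both cases that every sample is $(a,c_a)$ for a uniform $a$.

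Call a query *unbalanced* if its set $T$ satisfies
$$|T\cap W|\le w/10\qquad\text{and}\qquad|T\setminus W|\ge(N-w)/5.$$
The heights $r-1$ and $r$ give the same value unless $T$ passes test $r$. Hence $f_{\rm yes}$ and $f_{\rm no}$ agree on every query that is not unbalanced. It remains to show that an algorithm interacting with $f_{\rm yes}$ is unlikely to make an unbalanced query.

For this purpose we use a more informative oracle, which maintains a *level* $j$ for each address it has seen.

- When an address $a$ first occurs, in a sample or a query, the oracle *opens* it. It reveals $c_a$ and sets the level to $j=h_a\bmod2$. It reveals this level, and also $R_{a,1}$ if $j=1$.
- On a query at an address of level $j$, let $d=\min\{\mathrm{depth}_a(T),h_a\}$. The query is a *surprise at $d$* if $d>j$ and $d\not\equiv j\pmod2$. In that case the oracle reveals $d$ and the lists $R_{a,j+1},\dots,R_{a,d+1}$, and raises the level to $d+1$. Otherwise it says only "no surprise".

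By induction, the level always satisfies $j\le h_a$ and $j\equiv h_a\pmod2$, and the revealed lists are the first $j$. In particular, a surprise at $d$ has $d<h_a$, so $T$ passes test $d$ and fails test $d+1$. When there is no surprise, the value of $f_{\rm yes}$ is $\min\{\mathrm{depth}_a(T),j\}\bmod2$, which the revealed lists determine. Thus the transcript $\Pi$ of this oracle, including the sampled addresses, determines the entire execution.

**Lemma 4.4.** *Condition on $W$ and on a partial transcript in which the address $a$ has level $j<r$. Let $E$ be an event determined by the unrevealed lists at $a$. The conditional probability that $h_a>j$ and $E$ holds is at most $\rho_j\Pr[E\mid W]$, where $\rho_0=10\epsilon$ and $\rho_j=5\cdot2^j$ for $j\ge1$.*

*Proof.* Given $W$, the data at different addresses are independent, and a fixed transcript constrains each address separately. So the conditional law of $h_a$ and the unrevealed lists is their original law, conditioned on consistency with the messages about $a$.

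We claim that $h_a=j$ is consistent with these messages, whatever the unrevealed lists are. It gives the same opening message, since $j$ has the parity of the true height. Now consider a past query at $a$. If it fails one of the tests $1,\dots,j$, its message is determined by the revealed lists. If it passes all of them, it was not a surprise, because a surprise would have raised the level above $j$. It is not a surprise under $h_a=j$ either, because $j$ has the same parity as all earlier levels. This proves the claim.

The conditioning event therefore has probability at least $\Pr[h_a=j]$. The probability in the statement is at most $\Pr[h_a>j]\Pr[E\mid W]/\Pr[h_a=j]$, and the bound follows from the distribution of the heights. $\square$

**Lemma 4.5.** $I(W;\Pi)=O(q\epsilon\log\log(1/\epsilon))$.

*Proof.* We apply Fact 2.4(i), defining $Q$ one message at a time. Sampled addresses, centers, and initial levels have their true distributions. The message "no surprise" has weight $1-\epsilon$, and a surprise at $d$ has weight $\epsilon2^{-d}$. A revealed list $R_{a,i}$ has weight $N^{-u_i}$ if $i<r$, and weight $2^{-N}$ if $i=r$. The quantity $\ln(P(\Pi\mid W)/Q(\Pi))$ is then a sum over messages. We bound the expectation of each term, given $W$ and the preceding transcript.

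An opening contributes $u_1\ln200$ if the height is odd, and zero otherwise. Its expected contribution is at most
$$5\epsilon u_1\ln200=O(\epsilon\log L).$$

The message "no surprise" contributes at most $\ln\frac1{1-\epsilon}\le2\epsilon$.

Consider a surprise at $d$ from level $j$. Apply Lemma 4.4 to the event that the newly revealed lists take their observed values. Since $N\le u_r$, the contribution is at most
$$\ln\frac{\rho_j2^d}\epsilon+\sum_{i=1}^{d+1}u_i\ln200=O(4^d\,d\,L).$$
By Lemmas 4.3 and 4.4, a surprise at $d$ has probability at most $\rho_je^{-\lambda_d}$. For $d=1$ we must have $j=0$, so this probability is at most $10\epsilon/L$. For $d\ge2$ it is at most $5(2\epsilon)^d$. Since $\epsilon\le1/16$, the expected contribution of surprises is
$$O\Big(\frac\epsilon L\cdot L+L\sum_{d\ge2}d\,(8\epsilon)^d\Big)=O(\epsilon+\epsilon^2L)=O(\epsilon).$$
There are at most $q$ openings and at most $q$ responses to queries, so the lemma follows. $\square$

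**Theorem 1.2.** *Let $k$ be sufficiently large, $n\ge101k$, and $2^{-k/1000}\le\epsilon\le1/16$. Every distribution-free $\epsilon$-tester for $k$-juntas makes $\Omega\big(\frac{k}{\epsilon\log\log(1/\epsilon)}\big)$ queries.*

*Proof.* Suppose a tester makes $q\le ck/(\epsilon\log\log(1/\epsilon))$ queries, where $c>0$ is a small constant. By Lemma 4.2 and averaging over its coins, some deterministic $q$-query algorithm has acceptance probabilities on the yes- and no-instances that differ by at least $1/3-o(1)$.

A fixed set $T$ can be unbalanced only if $|T|\ge0.199N$. For such a set, Hoeffding's bound for sampling without replacement gives $\Pr_W[|T\cap W|\le w/10]\le e^{-w/100}$. So a fixed transcript contains an unbalanced query with probability at most $\beta=qe^{-w/100}$ over $W$. Since $q\le k2^{k/1000}$, we have $\ln(1/\beta)\ge k/400$ for large $k$.

By Fact 2.4(ii) and Lemma 4.5, the execution on $f_{\rm yes}$ contains an unbalanced query with probability at most
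$$\frac{O(ck)+\ln2}{k/400}.$$
This is at most $1/10$ when $c$ is small and $k$ is large. The two acceptance probabilities therefore differ by at most $1/10+2q^2/2^w=1/10+o(1)$, a contradiction. $\square$

## 5 Comparison with the Uniform Distribution

To separate the two models, we need a uniform-distribution tester that beats Theorem 1.2 for small $\epsilon$. The following bound suffices; we do not optimize its additive term.

**Proposition 5.1.** *For $k\ge2$, under the uniform distribution, $k$-juntas can be $\epsilon$-tested with $O(k/(\epsilon\log k)+k^3)$ queries.*

*Proof.* Partition $[n]$ at random into $s=\Theta(k^2)$ blocks. For a set $K$ of blocks, let $\mathrm{Vr}(\bar K)$ be the probability that resampling all blocks outside $K$ changes the value of $f$ at a uniform point. Blais, Weinstein, and Yoshida [5, §2] proved the following for a suitable choice of $s$. If $f$ is $\epsilon$-far from $k$-juntas, then with probability at least $5/6$ we have $\mathrm{Vr}(\bar K)\ge\epsilon/4$ for all $K$ with $|K|\le k$.

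Given a set $J$ of blocks, a *trial* draws a uniform point $x$ and resamples the blocks outside $J$. It is a *hit* if the value of $f$ changes. Let $M=\lceil Ck/(\epsilon\log k)\rceil$ for a large constant $C$.

The tester starts with $J=\emptyset$ and performs a uniformly random number of trials between $0$ and $M-1$. After each hit it adds a block to $J$ by binary search, and it rejects if $|J|>k$. It then fixes $J$ and performs $M$ more trials, rejecting if there are more than $100k$ hits.

Each of these later trials produces a set $S$ of blocks, which is empty unless the trial is a hit. After a hit, the tester walks for $s$ steps from $x$. In each step it picks a uniformly random block $B$ and, if $B\notin J$, proposes to resample $B$. It makes the move if the value of $f$ is unchanged. Otherwise it stays where it is and adds $B$ to $S$. Finally, the tester runs UnionTest on the sets $J\cup S$ with $\delta=\epsilon/64$.

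The tester makes $O(M+ks)$ queries. If $f$ is a $k$-junta, every block it finds is relevant. The averaging argument in the proof of Theorem 1.1 bounds the expected number of hits in the second stage by $k$. So $f$ is accepted with probability at least $0.98$.

For soundness it suffices to show that, for every $K\supseteq J$,
$$\Pr[S\not\subseteq K]\ge\mathrm{Vr}(\bar K)/16.\tag{2}$$
In each subcube obtained by fixing the blocks of $J$, choose a value that $f$ takes with probability at most $1/2$. Let $A$ be the set of points where $f$ takes the chosen value. A trial from $x\in A$ is a hit with probability at least $1/2$, and a walk from $x$ stays in $A$. Stop the walk when it adds a block outside $K$ to $S$. Let $p$ be the probability that a uniform $x$ lies in $A$ and the walk from $x$ is stopped. Then $\Pr[S\not\subseteq K]\ge p/2$.

Let $E_B$ and $E_{\bar K}$ denote averaging over the block $B$ and over all blocks outside $K$. Inner products are taken under the uniform distribution. On functions supported on $A$, the transition operator of the stopped walk is $P=\frac1s\sum_BP_B$, where:

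- for $B\in J$, the operator $P_B$ is the identity;
- for $B\notin K$, it is $1_AE_B1_A$;
- for $B\in K\setminus J$, it is $1_AE_B1_A$ plus a non-negative diagonal operator.

Each $P_B$ is symmetric, positive semidefinite, and substochastic. So the eigenvalues of $P_B$ and of $P$ lie in $[0,1]$, and $p=\langle1_A,(I-P^s)1_A\rangle$.

Let $\psi=P^s1_A$. For $\lambda\in[0,1]$, both $(1-\lambda^s)^2$ and $s(1-\lambda)\lambda^{2s}$ are at most $1-\lambda^s$. The first inequality gives $\|1_A-\psi\|^2\le p$. The second, together with the Efron–Stein inequality, gives
$$\|\psi-E_{\bar K}\psi\|^2\le\sum_{B\notin K}\langle\psi,(I-E_B)\psi\rangle\le s\langle\psi,(I-P)\psi\rangle\le p.$$
Since $I-E_{\bar K}$ is an orthogonal projection, the triangle inequality yields
$$\mathrm{Vr}(\bar K)=2\|1_A-E_{\bar K}1_A\|^2\le8p.$$
This proves (2). $\square$

**Theorem 1.4.** *For sufficiently large $k$, $n\ge101k$, and $2^{-k/1000}\le\epsilon\le k^{-3}$, the ratio between the distribution-free and the uniform-distribution query complexities of $\epsilon$-testing $k$-juntas is $\Omega\big(\frac{\log k}{\log\log(1/\epsilon)}\big)$.*

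*Proof.* For $\epsilon\le k^{-3}$, the bound in Proposition 5.1 is $O(k/(\epsilon\log k))$. Comparing it with Theorem 1.2 gives the result. $\square$

## 6 Conclusion

We have determined the query complexity of distribution-free junta testing up to a constant factor, for $n\ge C_0k^2$ and for distances down to $2^{-k/1000}$. Part of this cost is due to the unknown distribution, and adaptivity does not remove it. Several questions remain.

**Open Problem 6.1.** *What is the distribution-free query complexity when $\epsilon<2^{-k/1000}$?*

The constant $1000$ was not optimized. Our construction does, however, need many more than $1/\epsilon$ addresses, so it does not reach $\epsilon\approx2^{-k}$.

**Open Problem 6.2.** *How many queries to $f$ are needed when unlabeled samples from $\mathcal D$ are free?*

In our hard instances, a few samples with the same address reveal $W$. A lower bound in this model would need a different distribution.

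**Open Problem 6.3.** *Does a double logarithm also appear in distribution-free testing of other concise representations, such as small decision trees or sparse polynomials?*

Our tester relies on the minimum distance between small juntas (Fact 2.1), and low-degree polynomials have the same property.
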